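\documentclass{siamart220329}
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Sph{\mathbb{S}}
\def\Z{\mathcal{Z}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{method}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{The distance from a random pencil to the nearest singular pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A+\lambda B$ be an $n\times n$ pencil with independent standard complex Gaussian entries. The elementary bounds on its Frobenius distance to singularity are of order $n^{-1/2}$ and $n^{1/2}$. We prove that, with high probability, the distance lies between $0.6$ and $C\sqrt{\log n}$. The upper bound is constructive: one step of inverse iteration with a weighted block Toeplitz matrix yields a singular pencil whose distance is within a factor $O(\sqrt{\log n})$ of the global minimum, in $O(n^4/\log n)$ operations. We also determine the distance to the singular pencils with a specified minimal index $k$. It is of order $\sqrt{n/(k+1)}$ for all $k\le cn/\log n$, and it is asymptotic to $(\sqrt{k+2}-\sqrt{k+1})\sqrt n$ for fixed $k$. In these two regimes the algorithm is optimal up to a constant factor and up to a factor arbitrarily close to $1$, respectively. As a consequence, every minimal index of a nearest singular pencil is at least of order $n/\log n$. The lower bounds hold for Gaussian perturbations of an arbitrary pencil.
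\end{abstract}

\begin{keywords}
singular matrix pencil, distance to singularity, nearness matrix problems, minimal indices, random matrices, average-case analysis
\end{keywords}

\begin{AMS}
15A22, 60B20, 65F99, 15A18
\end{AMS}

\section{Introduction}

A matrix pencil $P=A+\lambda B$, with $A,B\in\C^{n\times n}$, is \emph{singular} when its determinant is the zero polynomial, and \emph{regular} when it is not. The generalized eigenvalue problem and the linear differential-algebraic equation with coefficients $A,B$ are well posed only in the regular case \cite{KM}. The Frobenius distance $\delta(P)$ from $P$ to the set of singular pencils measures how much uncertainty in the data regularity can withstand. Byers, He and Mehrmann \cite{BHM} asked how to compute it, and gave a collection of bounds.

The methods proposed since then are based on (i) gradient flows \cite{GLM}, (ii) structured perturbations of block Toeplitz matrices \cite{DB,GHL}, (iii) Riemannian optimization \cite{DNN,GNNP}, or (iv) alternating least squares \cite{DDDG}; see also the survey \cite{NP}. They are local methods for a nonconvex problem. To our knowledge, none of them has a guarantee on how its output compares with the global minimum.

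Dopico, Noferini and Nyman \cite{DNN} made sizes in the hundreds accessible, and carried out statistical experiments on pencils with independent Gaussian entries. Random pencils also serve as a benchmark in \cite{DDDG}. The numbers in \cite[Section 8]{DNN} are curious. With entries of variance $2$, the average computed distance is $1.82$ for $n=6$ and $1.88$ for $n=10$ (one starting point), and $1.49$ for $n=20$ (twenty starting points). It hardly moves, although $\|P\|_F$ grows linearly in $n$. The same experiments find dozens of local minima for a single input, so they cannot tell whether the true distance is of this size.

The elementary bounds do not decide the matter. For entries of variance $1$, the lower bound $\sigma_{\min}(z_0A+z_1B)$, where $|z_0|^2+|z_1|^2=1$, is of order $n^{-1/2}$ for each $z$ \cite{Edelman}. The upper bound obtained by creating a common null vector of $A$ and $B$ is about $(\sqrt2-1)\sqrt n$. In this paper we close this gap up to a factor $\sqrt{\log n}$. We show that, with high probability,
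\begin{enumerate}
\item[(a)] $0.6\le\delta(P)\le C\sqrt{\log n}$;
\item[(b)] a randomized direct method attains the upper bound, so that the problem can be solved on this benchmark, in polynomial time, within a factor $O(\sqrt{\log n})$ of the global optimum;
\item[(c)] the distance to the singular pencils with minimal index $k$, a variant introduced in \cite[Section 5]{DNN}, is of order $\sqrt{n/(k+1)}$ for $k\le cn/\log n$, with an explicit limit for fixed $k$.
\end{enumerate}
We do not know whether the logarithm in (a) can be removed.

The lower bounds follow the volume-of-tubes approach of Demmel \cite{Demmel} and B\"urgisser, Cucker and Lotz \cite{BCL}. At the scale needed here, the estimate of \cite{BCL} contains a factor exponential in $n^2$, so we prove a Gaussian version that does not involve the ambient dimension.

The upper bounds are the main contribution. As in \cite{BHM,DB,GHL}, we look for an approximate polynomial null vector of degree $k$ and perturb $P$ to make it exact. The perturbation is small if the residual is small \emph{and} the coefficients of the null vector are far from linearly dependent. To obtain both properties we use the unitarily invariant norm on binary forms \cite{SS}, and we take a random combination of many small singular vectors of the resulting matrix. That matrix has order $n(k+1)$ but contains only $2n^2$ random variables, and it must be understood almost down to the scale of its smallest singular values. H\"ormander's $L^2$ method \cite{Hormander} allows us to compare its resolvent with the resolvents of the $n\times n$ matrices $z_0A+z_1B$, each of which is an ordinary Gaussian matrix.

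Section \ref{sec:problem} sets up the problem and states the results. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:algorithm} describes the algorithm and contains the deterministic part of its analysis, while Section \ref{sec:gaussian} contains the probabilistic part. Section \ref{sec:fixed} treats a fixed minimal index, and Section \ref{sec:conclusion} lists what remains open. A moment estimate for Gram matrices is deferred to Appendix \ref{sec:gram}.

\section{The nearest singular pencil problem for random data}\label{sec:problem}

We identify $n\times n$ pencils with $\C^{2n^2}$, with the norm $\|A+\lambda B\|_F^2=\|A\|_F^2+\|B\|_F^2$. The spectral norm is $\|\cdot\|$, the inner product of matrices is $\langle X,Y\rangle=\tr X^*Y$, and $\preceq$ is the semidefinite order. A vector, matrix or pencil is \emph{Gaussian} if its entries are independent with density $\pi^{-1}e^{-|g|^2}$ on $\C$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

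Let $\mathcal S_n$ be the set of singular pencils. For $0\le k\le n-1$, let $\Z_k$ be the set of pencils $A+\lambda B$ such that $A\,\mathcal U+B\,\mathcal U\subseteq\mathcal W$ for some subspaces with $\dim\mathcal U=k+1$ and $\dim\mathcal W=k$.

\begin{lemma}\label{lem:components}
\begin{enumerate}
\item The sets $\Z_0,\dots,\Z_{n-1}$ are the irreducible components of $\mathcal S_n$, and each has codimension $n+1$.
\item $\Z_k$ is the closure of the set of pencils having a right minimal index $k$.
\item Transposition maps $\Z_k$ onto $\Z_{n-1-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Triangularizing the diagonal blocks shows that $\Z_k$ consists of the pencils having a generalized Schur form with zero $(k+1,k+1)$ entry. Item 2 is then \cite[Corollary 5.6]{DNN}, and item 1 is Waterhouse's theorem \cite{Waterhouse}; see also \cite{DD}. For item 3, pass to the annihilators of $\mathcal U$ and $\mathcal W$.
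\end{proof}

We write
\[
\delta(P)=\dist(P,\mathcal S_n),\qquad \delta_k(P)=\dist(P,\Z_k),\qquad m_k=\min\{k+1,\,n-k\}.
\]

\begin{problem}\label{problem}
For a Gaussian pencil $P$, determine the size of $\delta(P)$ and $\delta_k(P)$, and compute singular pencils at comparable distances.
\end{problem}

Our answer to Problem \ref{problem} consists of the next three theorems. Probabilities include the random choice made by the algorithm.

\begin{theorem}\label{thm:lower}
Let $P_0$ be any pencil, let $\sigma>0$, and let $(P-P_0)/\sigma$ be Gaussian. For all $t>0$ and all $k$,
\[
\Prob\{\delta(P)^2\le\sigma^2t\}\le(et)^{n+1},\qquad
\Prob\{\delta_k(P)^2\le\sigma^2t\}\le\Big(\frac{e^2(m_k+1)\,t}{n+1}\Big)^{n+1}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let $P$ be Gaussian, $n\ge C$ and $m_k\le cn/\log n$. With probability at least $1-e^{-cn/m_k}$, Algorithm \ref{alg}, applied to $P$ or to $P^T$, finds in $O(m_kn^3)$ operations a pencil $S\in\Z_k$ with
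\[
\|P-S\|_F^2\le C\,n/m_k .
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $k$ be fixed and let $P$ be Gaussian. As $n\to\infty$,
\[
\delta_k(P)/\sqrt n\longrightarrow\sqrt{k+2}-\sqrt{k+1}\qquad\text{in probability}.
\]
For every $\gamma>0$ there is $q$ such that Algorithm \ref{alg}, with $q$ steps and $\varepsilon=n$, returns $S\in\Z_k$ satisfying $\|P-S\|_F\le(1+\gamma)\delta_k(P)$ with probability tending to $1$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $P$ be Gaussian and $n\ge C$. With probability at least $1-2/n$:
\begin{enumerate}
\item $0.6\le\delta(P)\le C\sqrt{\log n}$;
\item Algorithm \ref{alg} finds, in $O(n^4/\log n)$ operations, a singular pencil $S$ with $\|P-S\|_F\le C\sqrt{\log n}\;\delta(P)$;
\item every left or right minimal index of every singular pencil nearest to $P$ lies between $cn/\log n$ and $n-cn/\log n$.
\end{enumerate}
\end{corollary}
\begin{proof}
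By Theorem \ref{thm:lower}, outside an event of probability at most $0.98^{n+1}+n\,0.93^{n+1}$ we have $\delta(P)\ge0.6$ and $\delta_k(P)^2\ge n/(16m_k)$ for all $k$. Theorem \ref{thm:upper} with $k+1=\lfloor cn/\log n\rfloor$ gives items 1 and 2. If a nearest singular pencil has a right minimal index $k$, then it lies in $\Z_k$. Hence $n/(16m_k)\le\delta(P)^2\le C\log n$, which is item 3. Left minimal indices are handled by transposition.
\end{proof}

\section{A lower bound for the distance}\label{sec:lower}

We use two classical facts about an algebraic set $Z\subset\C^N$ of pure dimension $d$; see \cite{Chirka} and \cite[Chapter III]{Demailly}. Let $B(y,r)$ be the Euclidean ball and $v_d(r)=\pi^dr^{2d}/d!$. First, $Z\cap B(y,r)$ has volume at most $(\deg Z)\,v_d(r)$ for every $y$. Second, if $y\in Z$ and $f$ is entire, Lelong's mean value inequality gives $\int_{Z\cap B(y,r)}|f|^2\ge|f(y)|^2v_d(r)$.

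\begin{lemma}\label{lem:tube}
Let $Z\subset\C^N$ be algebraic of pure codimension $r\ge1$. Let $a\in\C^N$ and let $g$ be a Gaussian vector. Then
\[
\Prob\{\dist(a+g,Z)^2\le t\}\le(\deg Z)\,(et/r)^r .
\]
\end{lemma}
\begin{proof}
Put $d=N-r$ and $\Theta_s(y)=(\pi s)^{-d}\int_Ze^{-\|x-y\|^2/s}$. A Gaussian function is a mixture of indicators of concentric balls, so the first fact gives $\Theta_s\le\deg Z$. Let $y_0\in Z$ be nearest to $y$, and let $f(x)=\exp((y-y_0)^*(x-y_0)/s)$. Then
\[
e^{-\|x-y\|^2/s}=e^{-\|y-y_0\|^2/s}\,|f(x)|^2\,e^{-\|x-y_0\|^2/s},
\]
and the second fact gives $\Theta_s(y)\ge e^{-\dist(y,Z)^2/s}$. On the other hand, a Gaussian convolution shows that
\[
\E\,\Theta_s(a+g)=\Big(\frac s{1+s}\Big)^{r}\Theta_{1+s}(a)\le s^r\deg Z .
\]
By Markov's inequality the probability is at most $e^{t/s}s^r\deg Z$. Take $s=t/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
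The sets involved are cones, so we may take $\sigma=1$. B\'ezout's inequality says that the degrees of the irreducible components of an intersection add up to at most the product of the degrees \cite[Example 12.3.1]{Fulton}. The set $\mathcal S_n$ is defined by $n+1$ equations of degree $n$, so $\deg\mathcal S_n\le n^{n+1}$. Lemma \ref{lem:tube} with $r=n+1$ gives the first bound.

For the second we may assume $m_k=k+1=:m$, by transposition. Multiplication by $P$, acting on polynomial vectors of degree at most $k$, is an $n(m+1)\times nm$ matrix that depends linearly and injectively on $P$. The rank deficient matrices of this size form a variety of degree $\binom{n(m+1)}{n+1}$ \cite[Example 19.10]{Harris}. Its section by our linear space contains $\Z_k$ and is contained in $\mathcal S_n$. By Lemma \ref{lem:components}, $\Z_k$ is therefore a component of this section, and
\[
\deg\Z_k\le\binom{n(m+1)}{n+1}\le\big(e(m+1)\big)^{n+1}.
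\]
Apply Lemma \ref{lem:tube} again.
\end{proof}

\begin{remark}
The bound is informative for small sizes. In the normalization of \cite{DNN} we have $\sigma=\sqrt2$, and for $n=20$ the true distance exceeds $0.77$ with probability greater than $0.98$. The average value $1.49$ computed there is thus within a factor $2$ of the average global minimum.
\end{remark}

\section{An algorithm for the nearest singular pencil}\label{sec:algorithm}

Throughout the rest of the paper, $m=k+1$. The results of this section hold for every pencil.

\subsection{Reformulating the problem}

Index rows and columns from $0$, and let $C_0,C_1\in\R^{m\times(m+1)}$ have as their only nonzero entries
\[
(C_0)_{jj}=\sqrt{m-j},\qquad (C_1)_{j,j+1}=\sqrt{j+1},\qquad 0\le j\le k .
\]
Then
\begin{equation}\label{eq:CC}
C_0C_0^T+C_1C_1^T=(m+1)I_m,\qquad C_0^TC_0+C_1^TC_1=mI_{m+1}.
\end{equation}
Define linear operators on $\C^{n\times m}$ by
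\[
HX=AXC_0+BXC_1,\qquad T=\frac{H^*H}{m+1},\qquad G_\varepsilon=\varepsilon(T+\varepsilon I)^{-1}.
\]
With respect to the columns of $X$, the operator $T$ is block tridiagonal.

\begin{method}\label{alg}
The input consists of $A+\lambda B$, an index $k$, a shift $\varepsilon>0$ and a number of steps $q\ge1$.
\begin{enumerate}
\item Draw a Gaussian matrix $\Omega\in\C^{n\times m}$.
\item Compute $X=G_\varepsilon^q\,\Omega$ and $R=HX$.
\item Return $S=\big(A-\frac1mRC_0^TX^\dagger\big)+\lambda\big(B-\frac1mRC_1^TX^\dagger\big)$.
\end{enumerate}
\end{method}

For fixed $q$ the cost is $O(mn^3)$, that of a block Cholesky factorization. The matrix $X$ has full column rank almost surely.

\begin{lemma}\label{lem:output}
If $X$ has full column rank, then $S\in\Z_k$ and
\[
\|P-S\|_F^2\le\frac{\|HX\|_F^2}{m\,\sigma_{\min}(X)^2}.
\]
\end{lemma}
\begin{proof}
Write $S=S_0+\lambda S_1$. From $X^\dagger X=I$ and \eqref{eq:CC} we get $S_0XC_0+S_1XC_1=R-R=0$. The matrix obtained by stacking $C_0$ and $C_1$ has rank $m+1$, so $[\,S_0X\ \ S_1X\,]$ has rank at most $m-1$. Thus $S\in\Z_k$, with $\mathcal U$ the range of $X$. The bound follows from $\|RC_0^T\|_F^2+\|RC_1^T\|_F^2=m\|R\|_F^2$.
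\end{proof}

The choice of $C_0$ and $C_1$ has the following meaning. Let $\Sph$ be the unit sphere of $\C^2$ and $dz$ its uniform probability measure. We will use that $|w^*z|^2$ is uniformly distributed on $[0,1]$, for fixed $z$ and uniform $w$. Let $\varphi(z)\in\C^m$ have entries
\[
\varphi_j(z)=\sqrt{m\tbinom kj}\;z_0^{k-j}z_1^j,\qquad 0\le j\le k .
\]
These form an orthonormal basis of the forms of degree $k$ in $L^2(\Sph)$, and
\begin{equation}\label{eq:kernel}
\varphi(w)^*\varphi(z)=m\,(w^*z)^k .
\end{equation}
We identify $X\in\C^{n\times m}$ isometrically with the polynomial vector $x(z)=X\varphi(z)$. Put
\[
P(z)=z_0A+z_1B,\qquad P'(z)=-\bar z_1A+\bar z_0B .
\]
If $\psi$ is the analogous basis in degree $k+1$, then $z_i\varphi=C_i\psi/\sqrt{m+1}$. Hence $P(z)x(z)=(HX)\psi(z)/\sqrt{m+1}$.

For a continuous function $f$ from $\Sph$ to Hermitian $n\times n$ matrices, define the operator $\mathcal T[f]$ on $\C^{n\times m}$ by
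\[
\langle X,\mathcal T[f]X\rangle=\int x(z)^*f(z)x(z)\,dz .
\]
We have just shown that $T=\mathcal T[P(z)^*P(z)]$.

\subsection{The resolvent of $T$}

We compare $G_\varepsilon$ with the following $n\times n$ matrices, in which $P$ and $P'$ are evaluated at $z$:
\[
F_\varepsilon(z)=\varepsilon(P^*P+\varepsilon I)^{-1},\qquad
\widetilde F_\varepsilon(z)=\varepsilon(PP^*+\varepsilon I)^{-1},\qquad
\Xi_\varepsilon(z)=\widetilde F_\varepsilon^{1/2}P'F_\varepsilon^{1/2}.
\]
For a unit vector $v\in\C^m$ and an operator $\Sigma$ on $\C^{n\times m}$, define
\[
\tau_v(\Sigma)=\sum_{a=1}^n\langle e_av^*,\Sigma(e_av^*)\rangle,\qquad d\omega_v=|v^*\varphi(z)|^2\,dz .
\]
Then $\omega_v$ is a probability measure and $\tau_v(\mathcal T[f])=\int\tr f\,d\omega_v$. If a centered random matrix $X$ has covariance operator $\Sigma$, then $\E\|Xv\|^2=\tau_v(\Sigma)$.

\begin{proposition}\label{prop:resolvent}
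\begin{enumerate}
\item $G_\varepsilon\preceq\mathcal T[F_\varepsilon]$.
\item If $\|\Xi_\varepsilon(z)\|^2\le\varepsilon m/2$ for all $z\in\Sph$, then for every unit vector $v$,
\[
\tau_v(G_\varepsilon)\ge\int\Big(\tr F_\varepsilon-\frac{2\|\Xi_\varepsilon\|_F^2}{\varepsilon m}\Big)d\omega_v .
\]
\end{enumerate}
\end{proposition}

The proof of item 2 is H\"ormander's argument, with the Bochner--Kodaira identity, for the metric $P^*P+\varepsilon I$. We give it in full.

\begin{proof}
Let $h=P^*P+\varepsilon I$, so that $T+\varepsilon I=\mathcal T[h]$. Let $\langle u,w\rangle_h=\int u^*hw\,dz$, and let $\mathcal P$ be the space of polynomial vectors $X\varphi$. For $y=Y\varphi$ and $u=h^{-1}y$,
\begin{equation}\label{eq:variational}
\langle Y,(T+\varepsilon I)^{-1}Y\rangle=\max_{x\in\mathcal P}\int\big(2\,\mathrm{Re}\,y^*x-x^*hx\big)dz
=\int y^*h^{-1}y\,dz-\min_{x\in\mathcal P}\|u-x\|_h^2 .
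\end{equation}
This proves item 1. For item 2 we must bound the minimum from above.

Say that a function on $\Sph$ has \emph{weight} $j$ if $u(e^{i\theta}z)=e^{ij\theta}u(z)$. The vector fields
\[
L=\bar z_0\frac{\partial}{\partial z_1}-\bar z_1\frac{\partial}{\partial z_0},\qquad
\bar L=z_0\frac{\partial}{\partial\bar z_1}-z_1\frac{\partial}{\partial\bar z_0}
\]
are tangent to $\Sph$ and divergence free. They lower and raise the weight by $2$, respectively, and $L\bar L-\bar LL$ acts as multiplication by $j$ on functions of weight $j$. A square integrable vector function of weight $k$ satisfies $\bar Lu=0$ weakly if and only if it belongs to $\mathcal P$, because the equation says that its homogeneous extension to $\C^2\setminus\{0\}$ is holomorphic. From $LP=P'$, $\bar LP=0$ and $\bar LP'=-P$ we obtain
\[
Lh=P^*P',\qquad \bar Lh=P'^*P,\qquad \bar LLh=P'^*P'-P^*P .
\]
Since $I-Ph^{-1}P^*=\widetilde F_\varepsilon$, it follows that
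\begin{equation}\label{eq:curvature}
h\,\bar L(h^{-1}Lh)=P'^*\widetilde F_\varepsilon P'-P^*P\preceq\varepsilon^{-1}\|\Xi_\varepsilon\|^2\,h\preceq\frac m2\,h .
\end{equation}

Let $Dw=h^{-1}L(hw)$. Integration by parts gives $\langle\bar Lu,w\rangle_h=-\langle u,Dw\rangle_h$. For smooth $w$ of weight $k+2$, we therefore have
\[
\|Dw\|_h^2-\|\bar Lw\|_h^2=\langle w,(D\bar L-\bar LD)w\rangle_h
=(k+2)\|w\|_h^2-\langle w,\bar L(h^{-1}Lh)\,w\rangle_h .
\]
By \eqref{eq:curvature}, $\|Dw\|_h^2\ge\frac m2\|w\|_h^2$. Among functions of weight $k$, the orthogonal complement of the functions $Dw$ is the weak kernel of $\bar L$, which is $\mathcal P$. Hence
\[
\min_{x\in\mathcal P}\|u-x\|_h^2=\sup_w\frac{|\langle u,Dw\rangle_h|^2}{\|Dw\|_h^2}
=\sup_w\frac{|\langle\bar Lu,w\rangle_h|^2}{\|Dw\|_h^2}\le\frac2m\|\bar Lu\|_h^2 .
\]

Now $\bar Lu=-h^{-1}P'^*Ph^{-1}y$. Take $Y=e_av^*$ in \eqref{eq:variational} and sum over $a$ to get
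\[
\varepsilon^{-1}\tau_v(G_\varepsilon)\ge\int\Big(\tr h^{-1}-\frac2m\|h^{-1/2}P'^*Ph^{-1}\|_F^2\Big)d\omega_v .
\]
Finally, $h^{-1/2}P'^*Ph^{-1}=\varepsilon^{-1}\Xi_\varepsilon^*\,Ph^{-1/2}$ and $\|Ph^{-1/2}\|\le1$.
\end{proof}

\section{Analysis of the algorithm for Gaussian pencils}\label{sec:gaussian}

From now on $P$ is Gaussian. For each $z\in\Sph$, the matrices $P(z)$ and $P'(z)$ are then independent and Gaussian. We use the standard fact that $\|A\|,\|B\|\le3\sqrt n$ outside an event of probability $e^{-cn}$; on this event $\|T\|\le18n$.

\subsection{Estimates on the sphere}

We write the shift as $\varepsilon=K^2/n$. The parameter $K$ is, up to a constant, the number of singular values of $P(z)$ below $\sqrt\varepsilon$.

\begin{lemma}\label{lem:ginibre}
Let $2\le K\le n$ and $\varepsilon=K^2/n$. For each $z$, we have $K/4\le\tr F_\varepsilon(z)\le2K$ with probability at least $1-2e^{-K/14}$.
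\end{lemma}
\begin{proof}
We may assume $P(z)=A$. Let $s=\tr F_\varepsilon(z)=\sum_if(x_i)$, where $x_i$ are the eigenvalues of $A^*A$ and $f(x)=\varepsilon/(x+\varepsilon)\in[0,1]$. Put $\mu=\E s$. The $x_i$ form the Laguerre unitary ensemble. By Andr\'eief's identity, $\E e^{ts}=\det M$, where $M$ is the Gram matrix of the first $n$ orthonormal Laguerre polynomials for the weight $e^{tf(x)-x}$. Since $\det M\le e^{\tr(M-I)}$,
\begin{equation}\label{eq:mgf}
\E e^{ts}\le\exp\Big(\E\sum_i(e^{tf(x_i)}-1)\Big)\le\exp\big((e^t-1)\mu\big)\qquad(t\in\R).
\end{equation}
Expanding at $t=0$ gives $\E s^2\le\mu^2+\mu$.

Let $h=A^*A+\varepsilon I$. Gaussian integration by parts gives
\[
n-\mu=\E\tr(Ah^{-1}A^*)=\sum_{a,b}\E\,\frac{\partial(h^{-1}A^*)_{ba}}{\partial\bar A_{ab}}
=\E\big[\tr h^{-1}\,\tr\widetilde F_\varepsilon\big]=\frac{\E s^2}{\varepsilon}.
\]
Thus $K^2=\varepsilon\mu+\E s^2$. As $\varepsilon\le K$, we obtain $\mu^2\le K^2\le\mu^2+(K+1)\mu$, and so $K/2\le\mu\le K$. Now apply Markov's inequality to \eqref{eq:mgf} with $t=\pm\log2$.
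\end{proof}

\begin{proposition}\label{prop:uniform}
There is an absolute constant $C_*$ with the following property. Let $n\ge C_*$, $C_*\log n\le K\le n$ and $\varepsilon=K^2/n$, and put $\overline F=\int F_\varepsilon(w)\,dw$. With probability at least $1-e^{-cK}$, for all $z\in\Sph$:
\begin{enumerate}
\item $K/5\le\tr F_\varepsilon(z)\le3K$;
\item $\|\Xi_\varepsilon(z)\|\le6\sqrt K$ and $\|\Xi_\varepsilon(z)\|_F\le4K$;
\item $\tr\big(F_\varepsilon(z)\overline F\big)\le CK^2(\log n)/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We drop the subscript $\varepsilon$ and first consider fixed points $z,w$. Condition on $P(z)$, and assume $\tr F(z)\le2K$. The matrices $F^{1/2}$ and $\widetilde F^{1/2}$ have spectral norm at most $1$ and Frobenius norm at most $\sqrt{2K}$. For diagonal $D_1,D_2\succeq0$ and a real standard Gaussian matrix $\Gamma$, the Chevet--Gordon inequality \cite{Gordon} states that
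\[
\E\|D_1\Gamma D_2\|\le\|D_1\|\,\|D_2\|_F+\|D_1\|_F\|D_2\| .
\]
By unitary invariance, and by splitting $P'$ into real and imaginary parts, we get $\E\|\Xi\|\le4\sqrt K$. Also $\E\|\Xi\|_F\le2K$. Both norms are $1$-Lipschitz functions of $P'$. By Gaussian concentration, $\|\Xi\|\le5\sqrt K$ and $\|\Xi\|_F\le3K$ with probability at least $1-2e^{-K}$.

Next, write $P(w)=\alpha P(z)+\beta P'(z)$, where $|\beta|^2=1-|w^*z|^2$, and assume $\beta\ne0$. Let $u$ be a unit eigenvector of $F(z)$, and complete it to a unitary matrix $[\,u\ \ U\,]$. Put $b=P(w)u$ and $M=P(w)U$. Taking a Schur complement,
\[
u^*F(w)u=\frac{\varepsilon}{\varepsilon+b^*F_1b},\qquad\text{where}\quad F_1=\varepsilon(MM^*+\varepsilon I)^{-1}\succeq\widetilde F(w).
\]
Given $P(z)$ and $M$, the vector $b/\beta$ is a translate of a Gaussian vector. The conditional expectation of $\exp(-b^*F_1b/|\beta|^2)$ is therefore at most $\det(I+F_1)^{-1}\le2^{-\tr F_1}$. Consequently,
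\[
\Prob\big\{b^*F_1b\le|\beta|^2K/8,\ \ \tr F(w)\ge K/4\big\}\le e^{K/8}\,2^{-K/4}\le e^{-K/25}.
\]
We take a union bound over an orthonormal basis of eigenvectors $u$, and use Lemma \ref{lem:ginibre} and $F(w)\preceq I$. With probability at least $1-(n+4)e^{-K/25}$,
\begin{equation}\label{eq:overlap}
\tr\big(F(z)F(w)\big)\le2K\min\Big\{1,\ \frac{8K}{n(1-|w^*z|^2)}\Big\}.
\end{equation}

When $\|A\|,\|B\|\le3\sqrt n$, all the quantities above, including the right-hand side of \eqref{eq:overlap}, are $n^C$-Lipschitz in $z$ and $w$, because $\varepsilon\ge1/n$. Take a union bound over a sufficiently fine net of $\Sph$ with polynomially many points. For large $C_*$, this gives items 1 and 2 for all $z$, and \eqref{eq:overlap} for all $z,w$ with $3K$ in place of $2K$. Item 3 follows by integrating over $w$, since $1-|w^*z|^2$ is uniform on $[0,1]$.
\end{proof}

\subsection{The distance to the output}

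The last ingredient is a concentration estimate, proved in Appendix \ref{sec:gram}.

\begin{lemma}\label{lem:gram}
Let $1\le p\le\kappa$ be integers. Let $E$ be a continuous function on $\Sph$ with values in $n\times n$ matrices, such that
\[
0\preceq E(z)\preceq I,\qquad\tr E(z)\le\kappa,\qquad m\Big\|\int E\,dz\Big\|\le p .
\]
Let $Y\in\C^{n\times m}$ be a complex linear image of a Gaussian vector, with covariance operator $\Sigma\preceq\mathcal T[E]$. Then
\[
\E\,\|Y^*Y-\E\,Y^*Y\|^{2p}\le n\,(C\kappa p)^p .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By transposition we may assume $m_k=k+1=m$. Set
\[
K_0=320\,n/m,\qquad K=120K_0,\qquad\varepsilon_0=K_0^2/n,\qquad\varepsilon=K^2/n .
\]
We run Algorithm \ref{alg} with this $\varepsilon$ and $q=1$. By taking the constant $c$ of the theorem small, we can make $K_0/\log n$ as large as we wish.

Suppose first that $K>n$, so that $m$ is bounded and $\varepsilon>n$. If $\|T\|\le18n$, then $\frac1{19}I\preceq G_\varepsilon\preceq I$. Given $P$, the matrix $X^*X$ has bounded order and mean at least $\frac n{361}I_m$, and its entries are quadratic forms in $\Omega$ of norm at most $1$. By Bernstein's inequality, $\sigma_{\min}(X)^2\ge cn$ and $\|X\|_F^2\le2nm$ with probability at least $1-e^{-cn}$. Lemma \ref{lem:output} then gives $\|P-S\|_F^2\le Cn$, as required.

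Now let $K\le n$. Fix a pencil $P$ for which the conclusions of Proposition \ref{prop:uniform} hold for both $K_0$ and $K$. Write $G=G_\varepsilon$ and $F=F_\varepsilon$. The matrix $X=G\Omega$ has covariance $G^2\preceq G\preceq\mathcal T[F]$.

\emph{Step 1: the residual.} We have $GTG\preceq\varepsilon G$ and $\tr G\le m\int\tr F\,dz\le3mK$. Also $\E\exp(\frac12\langle\Omega,G\Omega\rangle)\le e^{\tr G}$. Hence, with probability at least $1-e^{-mK}$,
\begin{equation}\label{eq:residual}
\|HX\|_F^2\le(m+1)\,\varepsilon\,\langle\Omega,G\Omega\rangle\le9(m+1)\,m\,\varepsilon K .
\end{equation}

\emph{Step 2: the mean of the Gram matrix.} Since $\|\Xi_{\varepsilon_0}\|^2\le36K_0\le\varepsilon_0m/2$, item 2 of Proposition \ref{prop:resolvent} applies. For every unit vector $v$ it gives
\[
\tau_v(G_{\varepsilon_0})\ge\frac{K_0}5-\frac{32K_0^2}{\varepsilon_0m}=\frac{K_0}{10}.
\]
Item 1 of the same proposition gives $\tau_v(G)\le3K$. Considering separately the eigenvalues of $T$ below and above $\varepsilon$, we see that
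\[
G_{\varepsilon_0}\preceq4G^2+2(\varepsilon_0/\varepsilon)\,G .
\]
As $2(\varepsilon_0/\varepsilon)\cdot3K=K_0/20$, we conclude that
\begin{equation}\label{eq:mean}
\E\|Xv\|^2=\tau_v(G^2)\ge K_0/80=:2c_1K .
\end{equation}

\emph{Step 3: truncation.} Let $\Pi$ be the spectral projector of $\overline F$ for the eigenvalues not exceeding $\rho=C_2K(\log n)/n$. Then $I-\Pi\preceq\overline F/\rho$. By item 3 of Proposition \ref{prop:uniform}, we can choose the absolute constant $C_2$ so that $\tr((I-\Pi)F(z))\le c_1K$ for all $z$. Since $G^2\preceq\mathcal T[F]$,
\[
\E\|(I-\Pi)Xv\|^2\le\int\tr\big((I-\Pi)F\big)\,d\omega_v\le c_1K .
\]
Put $Y=\Pi X$. By \eqref{eq:mean}, $\E\,Y^*Y\succeq c_1KI_m$. Moreover $X^*X\succeq Y^*Y$.

\emph{Step 4: concentration.} The covariance of $Y$ is at most $\mathcal T[E]$ with $E=\Pi F\Pi$, and
\[
m\Big\|\int E\,dz\Big\|\le m\rho\le C\log n .
\]
Apply Lemma \ref{lem:gram} with $\kappa=\lceil3K\rceil$ and $p=\lfloor c_2K\rfloor$, where $c_2$ is a small absolute constant. Its hypotheses hold once $K/\log n$ is large enough. By Markov's inequality,
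\[
\Prob\big\{\|Y^*Y-\E\,Y^*Y\|\ge c_1K/2\big\}\le n\,(Cc_2/c_1^2)^p\le ne^{-p}\le e^{-cK}.
\]
Outside this event, $\sigma_{\min}(X)^2\ge c_1K/2$. Lemma \ref{lem:output} and \eqref{eq:residual} now give
\[
\|P-S\|_F^2\le18(m+1)\varepsilon/c_1\le Cn/m .
\]
The total failure probability is at most $e^{-cn/m}$.
\end{proof}

\section{Nearest singular pencil with a fixed minimal index}\label{sec:fixed}

For fixed $k$, free probability identifies the constant. We use that $A/\sqrt n$ and $B/\sqrt n$ converge to a free circular pair $c_0,c_1$ in two senses. Normalized traces of $*$-polynomials converge almost surely \cite{Voiculescu}. So do the norms of $*$-polynomials with matrix coefficients, by the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT05}. The lower bound below is a weighted version of the estimate for the lower spectral edge in \cite{HT99}.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
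Put $\ell=(\sqrt{m+1}-\sqrt m)^2$.

\emph{Lower bound.} Let $S=S_0+\lambda S_1\in\Z_k$, and let the columns of $X$ be an orthonormal basis of $\mathcal U$. The matrix $[\,S_0X\ \ S_1X\,]$ has nullity at least $m+1$. Hence $S_0XV_0+S_1XV_1=0$ for some $V_0,V_1\in\C^{m\times(m+1)}$ with $V_0^*V_0+V_1^*V_1=I$. It follows that
\begin{equation}\label{eq:isometry}
\|P-S\|_F\ge\|AXV_0+BXV_1\|_F .
\end{equation}
Put $D_i=V_i^T$ and $N=D_0^*D_0+D_1^*D_1$. Then $D_0D_0^*+D_1D_1^*=I$ and $\tr N=m+1$. The map $X\mapsto AXV_0+BXV_1$ is $H_D=A\otimes D_0+B\otimes D_1$.

Realize the circular pair on the full Fock space as $c_i=l_i+r_i^*$, where $l_0,l_1,r_0,r_1$ are isometries with orthogonal ranges. Then $\sum_ic_i\otimes D_i=\Lambda_1+\Lambda_2$, where $\Lambda_1=\sum_il_i\otimes D_i$ and $\Lambda_2=\sum_ir_i^*\otimes D_i$ satisfy $\Lambda_1^*\Lambda_1=1\otimes N$ and $\Lambda_2\Lambda_2^*=I$. For $0<\theta<1$, therefore,
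\[
(\Lambda_1+\Lambda_2)^*(\Lambda_1+\Lambda_2)\succeq(1-\theta)\,1\otimes N-(\theta^{-1}-1)I .
\]
By norm convergence, almost surely
\[
n^{-1}H_D^*H_D\succeq(1-\theta)\,I_n\otimes N-\big(\theta^{-1}-1+o(1)\big)I .
\]
The error is uniform in $(D_0,D_1)$. Indeed, these pairs range over a compact set independent of $n$, and both sides are uniformly Lipschitz in them when $\|A\|,\|B\|\le3\sqrt n$. Evaluate the inequality at the matrix $X$ in \eqref{eq:isometry}, using $X^*X=I_m$, and take $\theta=\sqrt{m/(m+1)}$. We obtain
\[
\delta_k(P)^2/n\ge(1-\theta)(m+1)-(\theta^{-1}-1)m-o(1)=\ell-o(1).
\]

\emph{Upper bound.} The limit of $n^{-1}\tau_v((T/n)^j)$ is a sum over noncrossing pairings of the factors $H$ and $H^*$. Each pairing is evaluated by repeatedly removing an adjacent pair. By \eqref{eq:CC}, each removal contributes a scalar $m+1$ or $m$, exactly as it does for a Gaussian matrix of size $n(m+1)\times nm$. Hence, for continuous $f$ and uniformly in the unit vector $v$,
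\[
n^{-1}\tau_v\big(f(T/n)\big)\longrightarrow\int f\,d\nu ,
\]
where $\nu$ is a Marchenko--Pastur law whose support has left endpoint $\ell/(m+1)$.

Run the algorithm with $\varepsilon=n$, so that $X=(I+T/n)^{-q}\Omega$. Put
\[
a_q=\int(1+t)^{-2q}\,d\nu(t),\qquad b_q=\int t\,(1+t)^{-2q}\,d\nu(t).
\]
Given $P$, the entries of $X^*X$ and the number $\|HX\|_F^2/n$ are quadratic forms in $\Omega$ of bounded norm, so they have variance $O(n)$. Thus, in probability,
\[
X^*X/n\to a_qI_m,\qquad\|HX\|_F^2/n^2\to m(m+1)\,b_q .
\]
By Lemma \ref{lem:output}, $\|P-S\|_F^2/n\le(m+1)b_q/a_q+o(1)$. As $q\to\infty$, the ratio $b_q/a_q$ tends to the left endpoint of the support of $\nu$. Together with the lower bound, this proves both statements.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A Gaussian pencil has norm of order $n$, yet it lies within $O(\sqrt{\log n})$ of a singular pencil, and not within $0.6$ of one. A singular pencil at the former distance can be computed with one block tridiagonal solve. Its minimal index has to be large: the distance decreases like $\sqrt{n/(k+1)}$ as the index $k$ grows, at least up to $k$ of order $n/\log n$.

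Some questions remain open. The experiments in \cite{DNN} suggest that $\delta(P)$ is bounded, and Theorem \ref{thm:lower} shows that this would require minimal indices proportional to $n$. Our proof does not reach that range, because of the logarithm in item 3 of Proposition \ref{prop:uniform} and the union bound over the sphere. We have treated complex pencils only. Finally, the constants in Theorem \ref{thm:upper} are far from optimized, and we have not tested Algorithm \ref{alg} numerically. Its output is a natural starting point for the local methods of \cite{DDDG,DNN,GNNP}, and any descent method started there inherits the guarantees proved here.

\appendix

\section{Concentration of the Gram matrix}\label{sec:gram}

We prove Lemma \ref{lem:gram}. General matrix concentration inequalities, such as those in \cite{BBvH}, would cost additional powers of $\log n$. We compare moments with those of a small Gaussian matrix instead, as Bandeira and van Handel \cite{BvH} did for independent entries. The bound on individual terms uses a Cauchy--Schwarz argument in the spirit of Buchholz \cite{Buchholz}. We write $\#$ for the number of cycles of a permutation or of blocks of a partition.

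\begin{lemma}\label{lem:network}
Let $\alpha$ be a permutation and $\mathcal B$ a partition of a finite set. Form the bipartite multigraph in which each element $i$ is an edge joining the cycle of $\alpha$ and the block of $\mathcal B$ that contain it, and assume that this graph is connected. Let $(g_b)_{b\in\mathcal B}$ be independent random variables. For $i\in b$, let $E_i$ be an $n\times n$ matrix depending only on $g_b$, with $0\preceq E_i\preceq I$, $\tr E_i\le\kappa$ and $\|\E E_i\|\le\rho$. Then
\[
\Big|\E\prod_{\text{cycles of }\alpha}\tr\big(E_iE_{\alpha(i)}E_{\alpha^2(i)}\cdots\big)\Big|\le n\,\kappa^{\#\alpha-1}\rho^{\#\mathcal B}.
\]
\end{lemma}
\begin{proof}
Choose a spanning tree rooted at a cycle. Give each cycle its own copy of the Hilbert space $\C^{n\times n}$, and let $E_i$ act by left multiplication on the copy belonging to the cycle of $i$. The trace over the root cycle is $\langle I,E_iE_{\alpha(i)}\cdots I\rangle$. If another cycle is joined to its parent by the edge $j$, its trace is
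\[
\langle E_j^{1/2},\ E_{\alpha(j)}E_{\alpha^2(j)}\cdots E_j^{1/2}\rangle ,
\]
where the product runs over the other elements of the cycle. Each trace is thus a word in operators. It has an \emph{opening} letter $\C\to\C^{n\times n}$ on the right, then \emph{multiplication} letters, and the adjoint \emph{closing} letter on the left. Opening and closing letters have norm $\sqrt n$ for the root and at most $\sqrt\kappa$ otherwise. Multiplication letters have norm at most $1$.

Each word is a scalar, so we may insert it anywhere in another word, letting all letters act on tensor products. Start from the word of the root and proceed down the tree. If a block $b$ is joined to its parent by the edge $i$, replace the multiplication letter $E_i$ with
\[
E_i^{1/2}\ (\text{the words of the children of }b)\ E_i^{1/2}.
\]
The result is a single word whose value is the product of all the traces. Every opening or closing letter that depends on $g_b$ lies between these two factors $E_i^{1/2}$. Hence the leftmost and the rightmost letters depending on $g_b$ are two distinct multiplication letters. Each is a Hermitian $M$ with $\|\E M^2\|\le\rho$.

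Apply the letters from right to left, keeping track of the $L^2$ norm of the resulting random vector. The rightmost letter depending on $g_b$ acts on a vector independent of $g_b$, so it multiplies the norm by at most $\sqrt\rho$. Immediately after the leftmost such letter we may take the expectation over $g_b$. This combined operation is the adjoint of one of the previous type, so it also has norm at most $\sqrt\rho$. Bounding every other letter by its operator norm gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $Y'$ be an independent copy of $Y$. The matrices $U=(Y+Y')/\sqrt2$ and $U'=(Y-Y')/\sqrt2$ are again independent copies of $Y$, and $Y^*Y-Y'^*Y'=U^*U'+U'^*U$. By Jensen's inequality,
\[
\E\|Y^*Y-\E\,Y^*Y\|^{2p}\le4^p\,\E\|Y^*Y'\|^{2p}.
\]
Again by Jensen's inequality, the right-hand side does not decrease if we add independent centered terms to $Y$ and $Y'$. We may therefore assume from now on that both have covariance exactly $\mathcal T[E]$, that is,
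\[
\E\,Y_{aj}\overline{Y_{bl}}=\int E(z)_{ab}\,\overline{\varphi_j(z)}\,\varphi_l(z)\,dz .
\]

We have $\|Y^*Y'\|^{2p}\le\tr(YY^*Y'Y'^*)^p$. By Wick's formula, the expectation of this trace is a sum over the permutations $\pi$ of $\{1,\dots,2p\}$ that preserve parity. With $\alpha(i)=\pi(i)+1\pmod{2p}$, the term indexed by $\pi$ is
\[
J_\pi=\int_{\Sph^{2p}}\ \prod_{i=1}^{2p}\varphi(z_{\pi(i)})^*\varphi(z_i)\prod_{\text{cycles of }\alpha}\tr\big(E(z_i)E(z_{\alpha(i)})\cdots\big)\,dz_1\cdots dz_{2p},
\]
where now $z_1,\dots,z_{2p}$ denote points of $\Sph$.

Let $\mathcal B$ be the partition into cycles of $\pi$. By \eqref{eq:kernel}, neither the measure nor the first product changes if, for each block $b$, we replace $z_i$ with $g_bz_i$ for all $i\in b$, where $g_b\in SU(2)$. Average over independent Haar distributed $g_b$. The graph of Lemma \ref{lem:network} is connected, since $\alpha\pi^{-1}$ is a cycle of length $2p$. That lemma, with $E_i=E(g_bz_i)$ and $\rho=p/m$, bounds the average of the second product by $n\kappa^{\#\alpha-1}(p/m)^{\#\pi}$.

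It remains to integrate the modulus of the first product. By \eqref{eq:kernel},
\[
|\varphi(w)^*\varphi(z)|\le m,\qquad\int|\varphi(w)^*\varphi(z)|\,dw=\frac m{1+k/2}\le2 .
\]
A cycle of $\pi$ of length $d$ therefore contributes at most $m\,2^{d-1}$. Altogether,
\[
|J_\pi|\le4^p\,\frac n\kappa\,\kappa^{\#\alpha}\,p^{\#\pi}.
\]

Let $W,W'$ be independent Gaussian matrices of size $\kappa\times p$. Wick's formula gives
\[
\sum_\pi\kappa^{\#\alpha}p^{\#\pi}=\E\tr(WW^*W'W'^*)^p\le p\,\E\|W^*W'\|^{2p}.
\]
Let $Q$ be a $\kappa\times p$ matrix with orthonormal columns spanning the range of $W$. Then $\|W^*W'\|\le\|W\|\,\|Q^*W'\|$, and $Q^*W'$ is a $p\times p$ Gaussian matrix independent of $W$. The standard moment bounds $\E\|W\|^{2p}\le(C\kappa)^p$ and $\E\|Q^*W'\|^{2p}\le(Cp)^p$, together with $p\le\kappa$, complete the proof.
\end{proof}

\end{document}
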